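# When Can We Adapt to Preference Shifts in Contextual Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dueling bandits, a learner sees a context, compares two of $K$ actions, and competes with a finite policy class $\Pi$. If the winning policy switches $S$ times and $S$ is known, dynamic regret $\tilde O(\sqrt{KST\log|\Pi|})$ is attainable. We ask whether this rate survives when $S$ is unknown, and find that transitivity decides the matter.

First, under the Condorcet condition, and even under the stochastic triangle inequality (STI), every adaptive algorithm loses a factor $(\log|\Pi|)^{1/4}$. This happens already with i.i.d. contexts and an oblivious adversary. Second, the exponent is exact: we give an adaptive algorithm with regret $\tilde O(K(\log|\Pi|)^{3/4}\sqrt{ST})$. Third, under strong stochastic transitivity (SST) adaptation costs only logarithmic factors, and under SST∩STI one can replace $S$ by the number of *significant* shifts. This last result extends the $\sqrt{K\tilde LT}$ rate of Suk and Agarwal (2023) to arbitrary finite policy classes.

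## 1 Introduction

Search engines, recommenders and language models are often tuned from pairwise comparisons. The preferred action depends on the query or the user, so the object to be learned is a policy. Contextual dueling bandits (Dudík et al., 2015) model this with a class $\Pi$ so large that only a dependence on $\log|\Pi|$ is acceptable.

Preferences also change, and the learner is not told how often. Without contexts, this is fairly well understood. Buening and Saha (2023) adapt to an unknown number $S$ of Condorcet winner switches with regret $\tilde O(K\sqrt{ST})$. Suk and Agarwal (2023) consider the smaller number $\tilde L$ of significant shifts. They obtain $\tilde O(\sqrt{K\tilde LT})$ under SST∩STI, and show that regret can be linear with $\tilde L=0$ if either condition is dropped.

These results suggest that transitivity is needed only to *ignore* harmless changes, and that following the true winner is as easy as if $S$ were known. But both bounds are polynomial in the number of competitors, so they say little about policy classes.

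**Question.** *For which preferences can one match the rate $\sqrt{KST\log|\Pi|}$ without being told the number of shifts?*

### 1.1 Our Contributions

Write $d\approx\log|\Pi|$. In informal statements we write $S,\tilde L$ for $S+1,\tilde L+1$.

**Theorem 1 (Informal).** *Under the Condorcet condition, with or without STI, let $Q$ be the smallest number such that one algorithm has regret at most $Q\sqrt{ST}$ for all $S$. For the worst policy class, up to logarithms, $\sqrt K\,d^{3/4}\le Q\le K d^{3/4}$.*

**Theorem 2 (Informal).** *One algorithm has regret $\tilde O(\sqrt{KdST})$ under SST and $\tilde O(\sqrt{Kd\tilde LT})$ under SST∩STI, knowing neither $S$ nor $\tilde L$.*

For fixed $K\ge4$, this gives the best guarantee that holds uniformly over the number of shifts, for every class in the hierarchy. Bold entries are new.

| Preferences | $S$ known | $S$ unknown | $\tilde L$ unknown |
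|---|---|---|---|
| Condorcet | $\sqrt{dST}$ | $\boldsymbol{d^{3/4}\sqrt{ST}}$ | linear |
| STI | $\sqrt{dST}$ | $\boldsymbol{d^{3/4}\sqrt{ST}}$ | linear |
| SST | $\sqrt{dST}$ | $\boldsymbol{\sqrt{dST}}$ | linear |
| SST∩STI | $\sqrt{dST}$ | $\boldsymbol{\sqrt{dST}}$ | $\boldsymbol{\sqrt{d\tilde LT}}$ |

The linear lower bounds are due to Suk and Agarwal (2023). In the first two rows, a factor $\sqrt K$ separates our upper and lower bounds.

**Where the exponent comes from.** Noticing a better policy before it causes regret $h$ costs about $dT/h$ in exploration. Without transitivity, such a discovery need not show that anything has switched. It may discredit only half of the current candidates, while the old winner hides in the other half. This can happen $d$ times.

If none of these events is a switch, the learner needs $dT/h\le Q\sqrt T$. If all of them are, it needs $dh\le Q\sqrt{dT}$. Multiplying the two gives $Q\ge d^{3/4}$.

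### 1.2 Related Work

**Dueling bandits.** Dudík et al. (2015) obtain static regret $\tilde O(\sqrt{KdT})$ by letting exponential-weights learners spar. Saha and Gupta (2022) obtain switching regret $\tilde O(\sqrt{KST})$ without contexts when $S$ is known. The closest adaptive results are the two discussed above and that of Suk and Agarwal (2024). The latter obtain a $T^{2/3}$ rate in terms of approximate winner changes, under a condition (GIC) weaker than SST. Theorem 5 uses their condition and their measure of approximation. None of these adaptive results allows contexts.

**Non-stationary bandits.** With reward feedback and a policy class, Luo et al. (2018) treat known $S$. Chen et al. (2019) and Wei and Luo (2021) adapt optimally to the number of *all* changes in distribution. Significant shifts were introduced by Suk and Kpotufe (2022), who later treated Lipschitz contexts (2023).

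Zhang (2026) adapts to $S$ in oblivious adversarial multi-armed bandits. Both of our algorithms borrow Zhang's idea of running a subroutine of random sensitivity on every dyadic interval. The second also doubles a learning rate when the subroutines find improvements, as Zhang's algorithm does. The new difficulty is that, without transitivity, a subroutine that beats the main learner can itself have large regret.

Marinov and Zimmert (2021) prove a price of adaptation to $S$ against *adaptive* adversaries. For model selection, they also hide a good policy among many random ones, and we use this device. Their sharp bound with i.i.d. contexts is for learners that pick a policy before seeing the context. Lemma 11 removes that restriction in our setting.

## 2 Problem Formulation

The learner knows $T$, $K\ge2$ and a finite class $\Pi$ of maps from contexts to $[K]$. An *environment* is a possibly random sequence of contexts $x_t$ and preference matrices $\mathbf P_t$, chosen before play. The gaps $\delta_t(i,j)=P_t(i,j)-\frac12$ are skew-symmetric.

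In round $t$ the learner sees $x_t$, picks $(i_t,j_t)\in[K]^2$, and observes $o_t\in\{\pm1\}$ with mean $2\delta_t(i_t,j_t)$.

**Conditions on the preferences.** We always assume the Condorcet winner (CW) condition: each round has a designated action $a_t^*$ with $\Delta_t(a):=\delta_t(a_t^*,a)\ge0$ for all $a$.

**Definition 1.** Suppose each round has a total order, with $a_t^*$ first, such that $\delta_t(i,j)\ge0$ whenever $i\succeq j$.

- *SST* holds if $\delta_t(i,l)\ge\max\{\delta_t(i,j),\delta_t(j,l)\}$ whenever $i\succeq j\succeq l$.
- *STI* holds if $\delta_t(i,l)\le\delta_t(i,j)+\delta_t(j,l)$ whenever $i\succeq j\succeq l$.

The general identifiability condition (*GIC*) needs no order. It requires $\delta_t(a,b)\le\Delta_t(b)$ for all $a,b$.

**Regret.** The dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\frac{\Delta_t(i_t)+\Delta_t(j_t)}2 .$$

**Measures of non-stationarity.** Let $d=\ln(|\Pi|T)$.

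**Definition 2.** An environment has *at most $S$ switches* if $[T]$ splits into at most $S+1$ intervals, called *phases*, each with a policy $u\in\Pi$ such that $u(x_t)=a^*_t$ throughout.

It has *at most $\tilde L$ significant shifts* if $[T]$ splits into at most $\tilde L+1$ intervals, each with a *safe* policy. A policy $u$ is safe on an interval if $\sum_{t\in I}\Delta_t(u(x_t))\le\sqrt{Kd|I|}$ on every subinterval $I$.

For constant policies, the smallest such $\tilde L$ is at most the count used by Suk and Agarwal (2023).

**Notation.** In round $t$ we identify a policy with its action, and extend $\delta_t$ and $\Delta_t$ linearly to distributions. For a distribution $p$ on $\Pi$, let $p[i]$ be the mass of policies that currently choose $i$. Thus $p[\pi]$ is the mass that agrees with $\pi$, while $p(\pi)$ is the mass of $\pi$ itself.

Let $\iota=\lceil\log_2T\rceil+2$. A *dyadic interval* has the form $(a2^r,(a+1)2^r]\subseteq[T]$. Every interval is the disjoint union of its maximal dyadic subintervals, of which there are at most $2\iota$.

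The symbol $\lesssim$ hides absolute constants and powers of $\log T$, but never $\log|\Pi|$.

## 3 Hardness of Adapting without Strong Transitivity

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge4$ and let $m$ be an integer with $C\ln T\le m\le(T/K)^{1/5}$. There are a class $\Pi$ with $m\le\ln|\Pi|\le3m$ and a context distribution for which the following holds among environments with i.i.d. contexts, unique Condorcet winners and STI.*

*Let $\sqrt{KmT}\le B\le m\sqrt{KT}$. If an algorithm has $\mathbb E[\mathrm{DR}(T)]\le B$ in every environment with no switch, then in some environment with at most $m$ switches,*
$$\mathbb E[\mathrm{DR}(T)]\ge c\,Km^2T/B .$$

Taking $B=m^{3/4}\sqrt{KT}$ shows that a guarantee $Q\sqrt{(S+1)T}$ for all $S$ forces $Q\ge\min\{1,c/2\}\sqrt K\,m^{3/4}$.

*Proof (sketch; details in Appendix A).* There are two *incumbent* actions, and the rest are *probes*. Contexts fall into $2m$ classes, and time into $m$ blocks. Normally the incumbents tie and beat the probes by about $g$.

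In an *attacked* block, one unknown class behaves differently. There, the probe recommended by one of $2^m$ hidden policies ties one incumbent and beats the other. Averaged over the hidden policy, the preferences look normal. Noticing the attack therefore takes about $Km/g^2$ probes in the right class.

An invisible tie-break decides whether the winner is the hidden probe or the unbeaten incumbent. In the second case no switch ever occurs, and checking all classes in all blocks costs about $Km^3/g$. In the first case, not checking costs about $gT/m$. ∎

## 4 Dynamic Regret Upper Bounds

Our first algorithm matches the exponent of Theorem 3.

**Theorem 4.** *In every CW environment with at most $S$ switches, MetaAudit (Section 5.3) satisfies*
$$\mathbb E[\mathrm{DR}(T)]\lesssim Kd^{3/4}\sqrt{(S+1)T}.$$

The second shows that the price disappears under GIC. Let
$$D_t(a)=\max_b\{\Delta_t(b)-\delta_t(a,b)\}\ge0 ,$$
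which measures how well $a$ can stand in for the winner.

**Theorem 5.** *Under GIC, for every sequence $u_1,\dots,u_T\in\Pi$ with at most $S$ changes, MetaSpar (Section 5.4) satisfies*
$$\mathbb E[\mathrm{DR}(T)]\lesssim\sqrt{Kd(S+1)T}+\sum_{t=1}^TD_t(u_t).$$

Both algorithms take only $K$, $T$ and $\Pi$ as input. Both bounds hold for each realization of the environment, which we fix in the proofs. We may also assume that $T$ exceeds an absolute constant and that $Kd\le T$, since otherwise the bounds are trivial.

**Corollary 6.** *MetaSpar has regret $\lesssim\sqrt{Kd(S+1)T}$ under SST, and regret $\lesssim\sqrt{Kd(\tilde L+1)T}$ under SST∩STI.*

*Proof.* SST implies GIC, and $D_t(a_t^*)=0$. This gives the first bound.

For the second we use an inequality of Suk and Agarwal (2023), which reads $D_t(a)\le2\Delta_t(a)$. To check it, note that if $a\succeq b$, STI gives $\Delta_t(b)-\delta_t(a,b)\le\Delta_t(a)$. If $b\succ a$, SST bounds both $\Delta_t(b)$ and $\delta_t(b,a)$ by $\Delta_t(a)$. Now take $u_t$ to be the safe policy and apply Cauchy–Schwarz. ∎

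**Remark 1.** The rates in Corollary 6 are optimal up to logarithms in the worst case. One places an independent copy of the $K$-armed lower bound of Saha and Gupta (2022) on each of $\log_K|\Pi|$ contexts.

## 5 Algorithms

### 5.1 Difficulty of Exploring Safely

Earlier methods periodically replay discarded arms. With a policy class, three things go wrong.

- Uniform sampling may almost never play the new winner's action.
- Pairwise elimination pays for a union bound over $\Pi$ each time it halves the candidates, and it may halve them $d$ times.
- A replay during which the winner switches can incur large regret and yield no evidence against the main candidates.

We address these with a boosting rule, a test against a *learned mixture* of challengers, and replays that also test the longer replays containing them.

### 5.2 The Base Algorithm (Audit)

A *pool* is a weight vector on $\Pi$, initially all ones. Its *distribution* is the normalized vector. *Evicting* a policy sets its weight to zero permanently.

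An audit runs on a dyadic interval $J$ of length $n$ and has a *resolution* $\lambda$. It owns a new pool, with distribution $c_t$. It *watches* a list of pools that includes its own. Set
$$q=\frac{K^2dn}{\iota^2\lambda^2},\qquad\gamma=\frac d{Kn},\qquad\eta_l=\frac{2^{-l}d}{q\lambda}\quad(l=0,\dots,\iota).$$

For each watched pool $Y$, with distribution $p_t$, the *link* $(J,Y)$ is selected with probability $q$ in each round. When selected, it plays $i_t\sim c_t$ against an independent $j_t\sim p_t$. For all $b,\pi\in\Pi$, the link records the log-return of a bet that $b$ beats $\pi$:
$$\varepsilon^l_t(b,\pi)=\frac{\eta_l}{(c_t[b]+\gamma)\,p_t[\pi]+4\eta_l},$$
$$r^l_t(b,\pi)=\ln\big(1+\varepsilon_t^l(b,\pi)\,o_t\big)\,\mathbf 1\{\text{link selected},\ i_t=b(x_t),\ j_t=\pi(x_t)\}.$$
It also learns a distribution over challengers and records the mixed bet:
$$v_t(b)\propto\exp\sum_{s\in J,\,s<t}\ \sum_\pi p_s(\pi)r_s^0(b,\pi),\qquad\bar r_t(\pi)=\ln\sum_bv_t(b)e^{r_t^0(b,\pi)}.$$

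After every round $t$ of its run, the audit does two things.

1. **Boost.** It multiplies the weight of each $b$ in its own pool by $1+\gamma/(c_t[b]+\gamma)$.
2. **Evict.** It evicts $\pi$ from *all* watched pools if, for one of its links and some window $[s,t]\subseteq J$,
$$\max_{b,l}\sum_{s'=s}^tr^l_{s'}(b,\pi)\ge10d\qquad\text{or}\qquad\sum_{s'=s}^t\bar r_{s'}(\pi)\ge10\ln T.\tag{1}$$

### 5.3 The Condorcet Algorithm (MetaAudit)

Let $Q=Kd^{3/4}$. Episode $e=1,2,\dots$ creates a new *master pool* and sets $h_e=Q\sqrt{T/(ed)}$. Each round proceeds as follows.

1. For each dyadic $J$ that starts now, longest first, draw $U_J\sim\mathrm{Unif}(0,1)$ and launch an audit with resolution
$$\lambda_J=\max\{Q\sqrt{|J|},\ h_e\sqrt{U_J}\}.$$
It watches the master pool and the pools of all running audits $I\supseteq J$.
2. Select at most one link, choosing $(J,Y)$ with probability $q_J$. If none is selected, draw both actions from the master pool.
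3. Carry out all boosts and evictions. If the master pool is empty, stop all audits and end the episode.

Step 2 is possible because there are at most $\iota^2$ links and $q_J\le\iota^{-2}$. Every eviction also applies to the master pool, so no pool is empty during an episode.

### 5.4 The Algorithm under SST (MetaSpar)

The base learner $\mathrm{Spar}(\eta,q)$ is Exp4 with fixed share (Luo et al., 2018) and implicit exploration (Neu, 2015). It keeps a distribution $c_t$ on $\Pi$, initially uniform. In each round it is *called* with probability $q$, and then plays $i_t\sim c_t$ against an independent draw from an opponent distribution $\rho_t$. After every round it sets
$$\hat y_t(i)=\frac{\mathbf 1\{\text{called},\,i_t=i,\,o_t=-1\}}{qc_t[i]+\eta},\qquad c_{t+1}(\pi)=\Big(1-\frac1T\Big)\frac{c_t(\pi)e^{-\eta\hat y_t(\pi)}}{\sum_bc_t(b)e^{-\eta\hat y_t(b)}}+\frac1{T|\Pi|}.$$
Its *observed gain* on an interval $I$ is $G_I=\sum_{t\in I}o_t\mathbf 1\{\text{called}\}/(2q)$.

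Let $\kappa=9C_0\iota$, where $C_0\ge1$ is the constant of Lemma 12. Epoch $k=0,1,\dots$ sets $B_k=2^k\sqrt{KdT}$ and $h=KdT/B_k$, discards all learners, and proceeds as follows.

1. Start a *root* learner $\mathrm{Spar}(d/h,1/4)$ whose opponent is itself.
2. For each dyadic $J$ starting in the epoch, draw $U_J\sim\mathrm{Unif}(0,1)$ and set
$$\lambda_J=\max\{\sqrt{Kd|J|},\ h\sqrt{U_J}\},\qquad q_J=\frac{Kd|J|}{4\iota\lambda_J^2}.$$
If $\lambda_J\le\min\{h,|J|\}$, run $\mathrm{Spar}(d/\lambda_J,q_J)$ on $J$.
3. Write $Y>J$ if $Y$ is the root or a running learner whose interval strictly contains $J$. The opponent of $J$ is
$$\rho_t^J=\sum_{Y>J}q_Yc_t^Y+\Big(1-\sum_{Y>J}q_Y\Big)c_t^J .$$
4. In each round draw at most one *slot*: the root's with probability $1/4$, and each dyadic length's with probability $1/(4\iota)$. The root is called in its slot. A learner $J$ is called in its length's slot with probability $4\iota q_J$. If nobody is called, draw both actions from the root's distribution.
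5. At the end of $J$, its learner raises an *alarm* if $G_J\ge2\kappa\lambda_J$. If $B_k<T$, the epoch ends once there have been $A_k=\lceil16\kappa\iota\rceil4^k$ alarms.

Under GIC, an alarm shows that the learners above $J$ have real regret. Many alarms therefore show that the current tuning is wrong. This is the inference that fails in Theorem 3. Appendix C turns it into a proof of Theorem 5.

## 6 Regret Analysis

We prove Theorem 4 from four lemmas, whose proofs are in Appendix B.

**Pools change slowly.** The *turnover* of a pool in round $t$ is the total variation distance between its distributions at $t$ and $t+1$. In the pool's last round we define it to be $1$.

**Lemma 7.** *Every pool has total turnover at most $4d$. If $u$ stays in an audit's own pool throughout the audit's run, then $\sum_t1/(c_t[u]+\gamma)\le3Kn$.*

**Episodes end only after a switch.** An eviction is *false* if its window lies inside a phase and it removes that phase's policy.

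**Lemma 8.** *Given any history before the duel of some round, the probability of a false eviction whose window starts in that round or later is at most $T^{-5}$. With probability at least $1-T^{-5}$, there are at most $S+1$ episodes.*

**What one audit guarantees.** For a link $(J,Y)$, let $R(J,Y)=\sum_t\Delta_t(p_t)$ and let $\tau(J,Y)$ be the turnover of $Y$. Both are summed over the run of audit $J$.

A *strand* is a triple $(\pi,y,I)$, where $y\in(0,1]$ and $I$ is a maximal interval of the run on which $p_t(\pi)\ge y$. Its regret is $\sum_{t\in I}\Delta_t(\pi)$. We measure strands by counting in $(\pi,I)$ and by length in $y$. Then, for any $f$,
$$\int\sum_{t\in I}f_t(\pi)=\sum_t\sum_\pi p_t(\pi)f_t(\pi).\tag{2}$$
A strand begins either in the first round or when $p_t(\pi)$ rises to its level. So the total mass of strands is at most $1+\tau(J,Y)$.

**Lemma 9.** *There is $\kappa_1\lesssim1$ such that the following holds. Let $J$ lie inside a phase. Given the history up to and including $U_J$, with probability at least $1-T^{-4}$, every link $(J,Y)$ satisfies:*

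*(a) $R(J,Y)\le\kappa_1\lambda_J$;*

*(b) every set of strands of mass $\omega$ has integrated regret at most $\kappa_1\lambda_J\sqrt\omega$.*

**Regret is paid for by turnover.** The resolution is random and the environment is fixed. A pool that is about to incur regret is therefore likely to be changed.

**Lemma 10.** *Let $J$ lie inside a phase and be launched in episode $e$. Let $\mathcal G_J$ be the history just before $U_J$ is drawn. For every link $(J,Y)$,*
$$\mathbb E[R(J,Y)\mid\mathcal G_J]\lesssim Q\sqrt{|J|}+h_e\sqrt{\mathbb E[\tau(J,Y)\mid\mathcal G_J]}.$$

**Decomposing the regret.** An audit has at most $\iota$ links, and one of them is to its own pool. Hence
$$\mathbb E[\mathrm{DR}(T)]\le\mathbb E\sum_t\Delta_t(p_t^{\rm master})+\iota\,\mathbb E\sum_{(I,Y)}q_IR(I,Y).\tag{3}$$

**Bounding the master pool.** For an episode starting at $t_e$, intersect $[t_e,T]$ with each phase and split each part into its maximal dyadic subintervals. Call these *pieces*. Let $\mathcal J$ collect, over all episodes, the pieces that start before their episode ends.

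The runs of these pieces partition $[T]$, and the event $J\in\mathcal J$ is determined by $\mathcal G_J$. The size of $\mathcal J$ is at most $2\iota(S+\#\text{episodes})$ and at most $T$. So $\mathbb E|\mathcal J|\lesssim S+1$ by Lemma 8.

The pieces are distinct dyadic intervals, so their lengths sum to at most $\iota T$. By Lemma 7,
$$\sum_{J\in\mathcal J}h_{e(J)}^2\,\tau(J,\text{master})\le4d\sum_{e\le T}h_e^2\lesssim Q^2T .$$
Lemma 10 and Cauchy–Schwarz now show that the first term of (3) is $\lesssim Q\sqrt{(S+1)T}$.

**Bounding audits inside a phase.** We have $\mathbb E[1/\lambda_I\mid\mathcal G_I]\le2/h_e$ and $Q^2=K^2d^{3/2}$. By Lemma 9(a),
$$\mathbb E[q_IR(I,Y)\mid\mathcal G_I]\lesssim K^2d|I|/h_e=Q|I|\sqrt{e/T}.$$
Summing over links and using Lemma 8 gives $\lesssim Q\sqrt{(S+1)T}$.

**Bounding audits that contain a switch.** Suppose $I$ meets $s_I+1\ge2$ phases. Split it into at most $4\iota s_I$ dyadic pieces, each inside a phase. Every piece launched during the run of $I$ draws its resolution after $U_I$, and watches every pool that $I$ watches. By Lemmas 7 and 10 and Cauchy–Schwarz,
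$$\mathbb E[R(I,Y)\mid\mathcal G_I,U_I]\lesssim Q\sqrt{s_I|I|}+h_e\sqrt{s_Id}.$$
The floor $\lambda_I\ge Q\sqrt{|I|}$ gives $\mathbb E[q_I\mid\mathcal G_I]\le2K^2d\sqrt{|I|}/(Qh_e)$. Since also $q_I\le1$,
$$\mathbb E[q_IR(I,Y)\mid\mathcal G_I]\lesssim\Big(Q+\frac{K^2d^{3/2}}Q\Big)\sqrt{s_I|I|}=2Q\sqrt{s_I|I|}.$$
For each dyadic length, $\sum_I\sqrt{s_I|I|}\le\sqrt{ST}$. This completes the proof of Theorem 4. ∎

## 7 Conclusion

With a policy class, the two classical transitivity conditions play different roles. SST makes it essentially free to adapt to switches of the winner. Without SST, adaptation costs a factor $(\log|\Pi|)^{1/4}$ for fixed $K$, even under STI. Together, the two conditions let the learner ignore insignificant shifts.

Two questions remain open. In the Condorcet case we have not determined the dependence on $K$, which lies between $\sqrt K$ and $K$. Our algorithms also enumerate $\Pi$, and we do not know whether oracle-efficient versions exist.

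## Appendix A. Proof of Theorem 3

### A.1 The Construction

Let $k=K-2$, $M=2^m$, $n=\lfloor T/m\rfloor$ and $c_0=1/2500$. Set
$$g=\frac{c_0km^3}{128B},\qquad n_0=\Big\lfloor\frac{c_0km}{g^2}\Big\rfloor,\qquad H=\frac n{4m}.$$
Since $B\ge\sqrt{KmT}\ge Km^3$, we have $g\le c_0/128$. Hence $n_0\ge c_0km/(2g^2)\ge km$. Since $B\le m\sqrt{KT}$, we have $n_0=O(T/m^3)$. So $n_0\le H/2$ when $C$ is large.

The actions are the incumbents $\{+,-\}$ and the probes $[k]$. A context is a uniform pair $(w,z)\in[2m]\times[k]^M$, and $w$ is its *class*. For $\sigma\in\{+,-\}^{2m}$, the class $\Pi$ contains:

- the policy $(w,z)\mapsto\sigma_w$;
- for each $w_0\in[2m]$ and $v\in[M]$, the policy that plays $z_v$ if $w=w_0$ and $\sigma_w$ otherwise.

Thus $|\Pi|=4^m(1+2mM)$.

Split time into $m$ blocks of length $n$. Independently and uniformly, draw $\sigma$, a sequence of distinct classes $w_1,\dots,w_m$, and indices $v_1,\dots,v_m$. Make each block *attacked* or *quiet* by a fair coin. A round is *hot* if it lies in an attacked block $l$ and has class $w_l$.

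Incumbents tie with each other, and so do probes. For a probe $i$ and an incumbent $a$, let
$$\delta_t(i,a)=-g\Big(1-\frac1k\Big)+\mathbf 1\{t\text{ hot}\}\,g\beta_a\Big(\mathbf 1\{i=z_{t,v_l}\}-\frac1k\Big),$$
where $\beta_a=1$ if $a=\sigma_{w_l}$ and $\beta_a=2$ otherwise.

In a round of class $w$, the incumbent $\sigma_w$ is never beaten. In a hot round, $z_{t,v_l}$ is not beaten either, and it beats $-\sigma_{w_l}$ by at least $g/2$. So the same matrices support two versions of the environment.

- In the *null version*, the winner is always $\sigma_w$. There is no switch.
- In the *switching version*, the winner is $z_{t,v_l}$ in hot rounds and $\sigma_w$ otherwise. There are at most $m$ switches.

**Enforcing STI and unique winners.** Call a gap matrix *elementary* if one set of actions beats a disjoint set by a common margin and all other gaps vanish. Outside hot rounds, $\delta_t$ is elementary. In a hot round it is the sum of three elementary matrices:

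- $\sigma_{w_l}$ over the probes other than $z_{t,v_l}$;
- $-\sigma_{w_l}$ over those same probes;
- $z_{t,v_l}$ over $-\sigma_{w_l}$.

Replace it by three times one of these, chosen uniformly and independently in each round. In either version, this changes neither the law of the observations nor the expected regret.

The winner is never on the losing side. Order the actions as follows: the winner, the remaining actions of the winning side, the losing side, and all others. STI holds, because any action lying between the endpoints of a nonzero gap belongs to one of the two sides.

Finally, add $T^{-3}$ to $\delta_t(i,j)$ for all $i\succ j$. This preserves STI and makes the winner unique. It moves the law of the transcript by at most $T^{-2}$ in total variation, and the expected regret by at most $1$. We may therefore analyze the original matrices, assuming expected regret at most $2B$ in the null version.

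### A.2 An Attack Is Hard to Notice

Fix a block $l$. Condition on the learner's random seed, the earlier transcript, and $w_1,\dots,w_l$. The block's coin, the sign $\sigma_{w_l}$ and the index $v_l$ are still independent and uniform.

Stop the block's transcript after the $n_0$-th round of class $w_l$ in which a probe is played, or at the end of the block. Let $\mathbb P_0$ be its law when the block is quiet. This law does not depend on $\sigma_{w_l}$. Let $\mathbb P_a$ be its law when the block is attacked and $\sigma_{w_l}=a$, averaged over $v_l$.

**Lemma 11.** *For both signs $a$, $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le1/8$.*

*Proof.* We use a truncated second moment argument. All expectations are under $\mathbb P_0$.

Call a round *informative* if it has class $w_l$ and a probe $i$ meets an incumbent. It is a *hit* for $v$ if also $z_{t,v}=i$. The likelihood ratio of $v_l=v$ against $\mathbb P_0$ is
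$$L_v=\prod_{t\text{ informative}}\Big(1+\zeta_t\big(\mathbf 1\{\text{hit for }v\}-1/k\big)\Big).$$
Here $\zeta_t=g\beta\,(\mathbf 1\{\text{probe wins}\}-p_0)/(p_0(1-p_0))$, where $\beta\le2$ is the coefficient of the incumbent played and $p_0=\frac12-g(1-\frac1k)$. So $\zeta_t$ does not depend on $v$, has conditional mean zero, and satisfies $|\zeta_t|\le5g$.

Let $s=\lceil8n_0/k\rceil$. Let $L'_v$ be the product stopped after the $s$-th hit for $v$, and let $V$ be the set of indices that reach $s$ hits.

Each factor has conditional second moment at most $\exp(25g^2(\mathbf 1\{\text{hit}\}+k^{-2}))$. Hence, at every time,
$$\mathbb E[L_v'^2]\le\exp\big(25g^2(s+n_0/k^2)\big)\le\exp(250g^2n_0/k)\le e^{m/10}.$$

The average $\bar L'=M^{-1}\sum_vL_v'$ is a martingale. Its increment at time $t$ is either zero or $\zeta_tA_t(i)$ for the played probe $i$, where
$$A_t(i)=\frac1M\sum_{v\text{ not yet stopped}}L'_{v,t-1}\big(\mathbf 1\{z_{t,v}=i\}-1/k\big).$$
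The $z_{t,v}$ are independent of each other and of the past. So $\sum_i\mathbb E[A_t(i)^2]\le e^{m/10}/M$. This bounds the increment however $i$ depends on $z_t$, and therefore
$$\mathbb E[(\bar L'-1)^2]\le Te^{m/10}/M.$$

Next we bound $|V|$. A *plan* is a set of at most $n_0$ rounds with one probe for each. There are at most $T^{2n_0}$ plans. For a fixed plan, different indices reach $s$ hits independently, each with probability at most $(en_0/(ks))^s\le e^{-s}$.

Let $r=\lceil k\ln T\rceil$. Since $s\ge2\ln M$, the probability that $r$ indices reach $s$ hits is at most $(Me^{-s})^r\le e^{-sr/2}\le T^{-4n_0}$. A union bound over plans gives $\mathbb E|V|\le r+MT^{-2n_0}\le T$.

Finally, $M^{-1}\sum_vL_v\ge\bar L'-M^{-1}\sum_{v\in V}L_v'$. By Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)=\mathbb E\Big(1-\frac1M\sum_vL_v\Big)_+\le2\sqrt{Te^{m/10}/M}\le\frac18 ,$$
where the last step uses $m\ge C\ln T$. ∎

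### A.3 Comparing the Two Versions

Let $N_l$ count the rounds of block $l$ in which a probe is played. In a quiet block, each such round costs at least $g/4$. The null version therefore gives
$$\sum_l\mathbb E[N_l\mid l\text{ quiet}]\le16B/g.$$

Suppose block $l$ is quiet. Given $w_1,\dots,w_{l-1}$, the class $w_l$ is uniform on at least $m$ values and independent of the transcript through block $l$. So class $w_l$ receives $n_0$ probe rounds with probability at most $\mathbb E[N_l\mid l\text{ quiet}]/(mn_0)$. The average of this over $l$ is at most $16B/(gm^2n_0)\le1/4$.

By Chebyshev's inequality, class $w_l$ occurs fewer than $H$ times in the block with probability at most $1/4$. Let $F$ be the event that it occurs at least $H$ times and receives fewer than $n_0$ probe rounds. Averaged over $l$ and over the conditioning of Section A.2, $\mathbb P_0(F)\ge1/2$.

On $F$, at least $H/2$ rounds of class $w_l$ use two incumbents. Hence $F=F_+\cup F_-$, where $F_a$ is the part of $F$ on which $-a$ is played at least $H/2$ times in that class, counted with multiplicity. These events are determined by the stopped transcript. By Lemma 11, on average,
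$$\tfrac12\big(\mathbb P_+(F_+)+\mathbb P_-(F_-)\big)\ge\tfrac14-\tfrac18=\tfrac18 .$$

In the switching version, an attacked block with sign $a$ costs at least $gH/8$ on $F_a$. The expected regret is thus at least
$$m\cdot\frac12\cdot\frac18\cdot\frac{gH}8=\frac{gn}{512}=\Omega(Km^2T/B).$$
Some realization of the hidden variables attains this average. ∎

## Appendix B. Proofs for Theorem 4

### B.1 Proof of Lemma 7

A boost adds the fraction $\sum_ic_t[i]\gamma/(c_t[i]+\gamma)\le d/n$ to the total weight. Boosts therefore contribute at most $d$ to the turnover, and at most $d$ to the logarithm of the total weight.

That logarithm starts at $\ln|\Pi|\le d$ and is nonnegative while the pool is nonempty. Evicting a fraction $f$ of the weight contributes turnover $f$ and lowers the logarithm by at least $f$. So evictions before the last round contribute at most $2d$. The total turnover is at most $3d+1\le4d$.

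The weight of $u$ never exceeds $e^{2d}$. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, we get $\sum_t\gamma/(c_t[u]+\gamma)\le3d$. Dividing by $\gamma$ gives the second claim. ∎

### B.2 Proof of Lemma 8

Set a link's scores to zero when it is not running. If $u(x_t)=a_t^*$, then
$$\mathbb E[e^{r_t^l(b,u)}\mid\text{past}]=1+2q\,c_t[b]\,p_t[u]\,\varepsilon_t^l(b,u)\,\delta_t(b,u)\le1 .$$
The same bound holds for $e^{\bar r_t(u)}$, because $v_t$ is determined by the past.

By Markov's inequality, a given link and window cause a false eviction with probability at most $(\iota+1)|\Pi|e^{-10d}+T^{-10}$. There are at most $2\iota T$ links and $T^2$ windows, which gives the first claim.

An episode that lies inside one phase can empty its master pool only through a false eviction. Without false evictions, every such completed episode contains a switch, so there are at most $S$ of them. ∎

### B.3 Proof of Lemma 9

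Let $u$ be the phase's policy. Only audits $J'\subseteq J$ evict from the pool of $J$. By Lemma 8 we may assume that $u$ stays in that pool, so Lemma 7 applies to it.

**Relating scores to regret.** Fix a link. Write $\varepsilon=\varepsilon_t^l(u,\pi)\le1/4$ and
$$\mu_t^l(\pi)=2q\,c_t[u]\,p_t[\pi]\,\big(\varepsilon\Delta_t(\pi)-\varepsilon^2\big).$$
Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/4$, we have $\mathbb E[e^{-r_t^l(u,\pi)}\mid\text{past}]\le1-\mu^l_t(\pi)$. By Jensen's inequality, the same holds when $r_t^l$ and $\mu_t^l$ are both averaged over $\pi\sim p_t$.

Apply Markov's inequality to the resulting exponential supermartingales and take a union bound. With probability at least $1-T^{-5}$, for all links of $J$, all $l$ and $\pi$, and all intervals $I$ in the run,
$$\sum_{t\in I}\mu_t^l(\pi)\le\sum_{t\in I}r_t^l(u,\pi)+10d,\qquad\sum_{t\in I}\mu^0_t(p_t)\le\sum_{t\in I}r^0_t(u,p_t)+10d.\tag{4}$$

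The definition of $\varepsilon$ gives
$$1-\frac\gamma{c_t[u]+\gamma}-4\varepsilon\le\frac{c_t[u]\,p_t[\pi]\,\varepsilon}{\eta_l}\le1 .$$
Since $0\le\Delta_t\le1/2$, it follows that, whenever $p_t(\pi)>0$,
$$\Delta_t(\pi)\le\frac{2^l\lambda}{2d}\,\mu_t^l(\pi)+\frac{\gamma/2}{c_t[u]+\gamma}+\frac{3\eta_l}{(c_t[u]+\gamma)\,p_t[\pi]}.\tag{5}$$

By Lemma 7, the second term sums over the run to at most $\frac12\min\{n,3d\}\le\sqrt{dn}\le\lambda$. For the third, note that $\sum_\pi p_t(\pi)/p_t[\pi]\le K$. By (2) and Lemma 7, it integrates over *all* strands to at most $9\eta_lK^2n=9\iota^22^{-l}\lambda$.

**Part (a).** By convexity of log-sum-exp,
$$\ln\sum_bv_t(b)e^{r_t^0(b,p_t)}\le\sum_\pi p_t(\pi)\bar r_t(\pi).$$
Summed over the run, the left side telescopes to at least $\sum_tr^0_t(u,p_t)-d$.

A strand's policy is not evicted before the strand's last round, and each score is at most $1$. So (1) gives $\sum_{t\in I}\bar r_t(\pi)\le10\ln T+1$ on every strand. Strands have total mass at most $1+4d$. By (2),
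$$\sum_tr_t^0(u,p_t)\le d+(10\ln T+1)(1+4d)\lesssim d .$$
Now (4), and (5) averaged over $p_t$ with $l=0$, give $R(J,Y)\lesssim\lambda$.

**Part (b).** In the same way, (1) gives $\sum_{t\in I}r_t^l(u,\pi)\le11d$ on every strand. By (4) and (5), a set of strands of mass $\omega$ has integrated regret at most
$$\lambda\big(11\cdot2^l\omega+\omega+9\iota^22^{-l}\big).$$
If $4^{-\iota}\le\omega\le1$, choose $l$ with $2^{-l}\le\sqrt\omega<2^{1-l}$. If $\omega>1$, use part (a). If $\omega<4^{-\iota}$, the regret is at most $n\omega\le\sqrt\omega$. ∎

### B.4 Proof of Lemma 10

Write $h=h_e$, $\lambda_0=Q\sqrt{|J|}$, $\tau=\tau(J,Y)$ and $\bar\tau=\mathbb E[\tau\mid\mathcal G_J]$. The failure of Lemma 9 contributes at most $1$ to the expected regret, so we work on its event. If $\lambda_0\ge h$, part (a) suffices. Assume instead that $\lambda_0<h$, so that $\lambda_J\le h$.

If $\tau\ge1$, part (a) gives $R(J,Y)\le\kappa_1h\sqrt\tau$.

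If $\tau<1$, the run covers all of $J$. Let $\underline p(\pi)=\min_{t\in J}p_t(\pi)$, and let $p$ be the distribution in the first round of $J$. Then $\|p-\underline p\|_1\le\tau$. Hence the strands that do not span $J$ have mass at most $2\tau$. With $Z(\pi)=\sum_{t\in J}\Delta_t(\pi)$, part (b) gives
$$R(J,Y)\le\kappa_1h\sqrt{2\tau}+\sum_\pi\underline p(\pi)Z(\pi).$$

By Jensen's inequality, it remains to show that the last sum is $\lesssim\lambda_0+h\sqrt{\bar\tau}$. Policies with $Z(\pi)\le1$ contribute at most $1$. Split the rest into at most $\iota$ sets $E=\{\pi:z<Z(\pi)\le2z\}$, with $z$ a power of two. For one such set, let
$$f=p(E),\qquad\theta=\frac{z\sqrt f}{2\kappa_1}.$$
Both are determined by $\mathcal G_J$, because the environment is fixed in advance.

Part (b), applied to the strands of $E$ that span $J$, gives
$$z\,\underline p(E)\le\sum_{\pi\in E}\underline p(\pi)Z(\pi)\le\kappa_1\lambda_J\sqrt{\underline p(E)}.\tag{6}$$
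So the contribution of $E$ is at most
$$\min\{2zf,\ \kappa_1h\sqrt f\}\le4\kappa_1\sqrt f\,\min\{\theta,h\}.$$
If $\theta<\lambda_0$, this is $\lesssim\lambda_0$.

Otherwise, the event $\lambda_J\le\theta$ has conditional probability $\min\{\theta,h\}^2/h^2$. Given that event, Lemma 9 holds with probability at least $1/2$. In that case either $\tau\ge1$, or (6) forces $\underline p(E)\le f/4$. Either way, $\tau\ge3f/4$. Therefore
$$\bar\tau\ge\frac38\,f\,\frac{\min\{\theta,h\}^2}{h^2},$$
and the contribution of $E$ is at most $8\kappa_1h\sqrt{\bar\tau}$. ∎

## Appendix C. Proof of Theorem 5

### C.1 The Base Learner

**Lemma 12.** *There is an absolute constant $C_0\ge1$ such that the following holds. Suppose $\rho_t$ is determined by the past, and let $\epsilon_I=C_0(d/\eta+\eta K|I|/q+d/q)$. With probability at least $1-T^{-5}$, for all intervals $I$ and all $u\in\Pi$, $\mathrm{Spar}(\eta,q)$ satisfies*
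$$\sum_{t\in I}\delta_t(u,\rho_t)\le\sum_{t\in I}\delta_t(c_t,\rho_t)+\epsilon_I,\qquad\Big|G_I-\sum_{t\in I}\delta_t(c_t,\rho_t)\Big|\le\epsilon_I .$$

*Proof.* We follow Neu (2015). Let $y_t(i)=\frac12-\delta_t(i,\rho_t)$ and $\ell_t=\mathbf 1\{\text{called},\,o_t=-1\}$.

Telescope $\ln c_t(u)$ over $I$, using $c_t(u)\ge e^{-d}$ and $e^{-x}\le1-x+x^2$ for $x\ge0$. This gives
$$\sum_{t\in I}\Big(\sum_ic_t[i]\hat y_t(i)-\hat y_t(u)\Big)\le\frac{d+2}\eta+\eta\sum_{t\in I}\sum_ic_t[i]\hat y_t(i)^2 .$$
We also have $qc_t[i]\hat y_t(i)\le1$ and $q\sum_ic_t[i]\hat y_t(i)=\ell_t-\eta\sum_i\hat y_t(i)$. Hence
$$\sum_{t\in I}\frac{\ell_t}q\le\sum_{t\in I}\hat y_t(u)+\frac{d+2}\eta+\frac{2\eta}q\sum_{t\in I}\sum_i\hat y_t(i).\tag{7}$$

The inequality $x/(1+x)\le\ln(1+x)$ gives, for any set $A$ of actions,
$$\mathbb E\Big[e^{\eta\sum_{i\in A}\hat y_t(i)}\,\Big|\,\text{past}\Big]\le1+\eta\sum_{i\in A}y_t(i).$$
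By Markov's inequality and a union bound, except with probability $2T^{-8}$ we have, for all $I$ and $u$,
$$\sum_{t\in I}\hat y_t(u)\le\sum_{t\in I}y_t(u)+\frac{10d}\eta,\qquad\sum_{t\in I}\sum_i\hat y_t(i)\le K|I|+\frac{10d}\eta .$$

We next use the inequality of Freedman (1975). If martingale differences are bounded by $b$ in absolute value and have total conditional variance at most $V$, then their sum exceeds $2\sqrt{Vx}+2bx$ in absolute value with probability at most $2e^{-x}$.

Take $x=10d$. Then, for all $I$, the sums $\sum_I\ell_t/q$ and $G_I$ are within $O(\sqrt{d|I|/q}+d/q)$ of $\sum_Iy_t(c_t)$ and $\sum_I\delta_t(c_t,\rho_t)$, respectively. Substitute these bounds into (7) and use $\sqrt{d|I|/q}\le d/\eta+\eta|I|/q$. ∎

With $q=1$, $\rho_t=c_t$ and $\eta=\sqrt{d(S+1)/(KT)}$, this lemma also gives the known-$S$ column of the table.

### C.2 One Epoch

Here the *phases* are the intervals on which $u_t$ is constant. Let
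$$D_I=\sum_{t\in I}D_t(u_t),\qquad B^*=\sqrt{Kd(S+1)T}+D_{[T]}.$$

Condition on the history at the start $t_k$ of epoch $k$. Consider the epoch continued to time $T$ regardless of alarms. The real epoch is an initial part of this run. Lemma 12 holds for all of its learners except with probability $T^{-3}$. We call this the *good event*. Its failure adds $O(1/T)$ to the expectations below.

On the good event, $\epsilon_I\le\kappa\lambda_J$ for learner $J$, and $\epsilon_I\le\kappa(h+Kd|I|/h)$ for the root. Also, since $\mathbb E[1/\lambda_J]\le2/h$,
$$\mathbb E\sum_Jq_J\lambda_J\le B_k/2.\tag{8}$$

Let $W_t=\sum_Yq_Y\Delta_t(c_t^Y)$, summed over the running learners including the root. The conditional expected regret in round $t$ is at most $5W_t$. For a dyadic $J\subseteq[t_k,T]$, define the weighted regret of the learners above it:
$$X_J=\sum_{t\in J}\sum_{Y>J}q_Y\Delta_t(c_t^Y).$$

**Independence.** A learner's trajectory depends only on the slots and on the randomness belonging to itself and to the learners above it. So $X_J$ is independent of $U_J$. More generally, for disjoint $J_1,J_2,\dots$, the family $(U_{J_j})_j$ is independent of the family $(X_{J_j})_j$.

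**Consequences of GIC.** Skew-symmetry and GIC give
$$\delta_t(c_t^J,\rho_t^J)\le\sum_{Y>J}q_Y\Delta_t(c_t^Y).$$
Since $\sum_Yq_Y\le1/2$, the definition of $D_t$ gives
$$\delta_t(u_t,\rho_t^J)\ge\sum_{Y>J}q_Y\Delta_t(c_t^Y)+\tfrac12\Delta_t(c_t^J)-D_t(u_t).$$
Both inequalities hold for the root with empty sums. Together with Lemma 12, they yield three facts on the good event.

**(i)** Every learner has $\sum_{t\in I}\Delta_t(c_t)\le2\epsilon_I+2D_I$ on any part $I$ of its run that lies inside a phase.

**(ii)** An alarm on $J$ implies $X_J\ge\lambda_J$.

**(iii)** Suppose $J$ lies inside a phase and $\lambda_J\le\xi_J:=\min\{h,(X_J-D_J)_+/(4\kappa)\}$. Then learner $J$ runs, because $\lambda_J\le\min\{h,|J|\}$. It raises an alarm, because $G_J\ge X_J-D_J-2\kappa\lambda_J\ge2\kappa\lambda_J$.

**Lemma 13.** *The expected regret of epoch $k$ is $\lesssim B^*+B_k$.*

*Proof.* This is trivial if $B_k\ge T$. Otherwise, split $[t_k,T]$ into at most $2\iota(S+1)$ consecutive dyadic pieces $J_1,J_2,\dots$, each inside a phase.

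By (i) and (8), the learners contained in a piece contribute $\lesssim B_k+D_{[T]}$ to $\mathbb E\sum_tW_t$. The other learners contribute at most $\sum_jX_{J_j}$, summed over the pieces that start during the real epoch.

Write $\xi_j=\xi_{J_j}$. We claim that
$$X_{J_j}\lesssim D_{J_j}+\xi_j+Kd|J_j|/h .$$
If $\xi_j<h$, this follows from the definition of $\xi_j$. If $\xi_j=h$, it follows from (i), because every running learner $Y$ other than the root has $\lambda_Y\le h$. The first and last terms sum to at most $D_{[T]}+B_k$.

Let $\chi_j=\mathbf 1\{\lambda_{J_j}\le\xi_j\}$, and let $\phi_j$ be its mean given $(X_{J_i})_i$. Either $\xi_j<\sqrt{Kd|J_j|}$ or $\phi_j=\xi_j^2/h^2$. Hence
$$\xi_j\le\sqrt{Kd|J_j|}+h\sqrt{\phi_j}.$$

By (iii), piece $j$ starts during the epoch only on the event $E_j=\{\sum_{i<j}\chi_i<A_k\}$. The $\chi_j$ are conditionally independent, so
$$\mathbb E\sum_j\phi_j\mathbf 1_{E_j}=\mathbb E\sum_j\chi_j\mathbf 1_{E_j}\le A_k .$$
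Since $h^2A_k\lesssim KdT$, Cauchy–Schwarz gives $\mathbb E\sum_j\xi_j\mathbf 1_{E_j}\lesssim\sqrt{Kd(S+1)T}$. ∎

**Lemma 14.** *If $B_k\ge B^*$, epoch $k$ is followed by another epoch with probability at most $1/3$.*

*Proof.* The assumption gives $(S+1)h\le B_k$ and $D_{[T]}\le B_k$.

Apply (i) to each learner, phase by phase. The root contributes at most $(\kappa+\frac12)B_k$ to $\sum_tW_t$. A learner $J$ that meets $s_J+1$ phases contributes at most $2q_J(\kappa\lambda_J+\kappa s_Jh+D_J)$. Using (8) and $q_J\le1/(4\iota)$, we get $\mathbb E\sum_tW_t\le4\kappa B_k$.

By independence, $\mathbb P(\lambda_J\le X_J)\le\mathbb E\min\{1,X_J^2/h^2\}\le\mathbb E[X_J]/h$. Also, $\sum_JX_J\le\iota\sum_tW_t$. So the expected number of intervals with $\lambda_J\le X_J$ is at most
$$4\kappa\iota B_k/h=4\kappa\iota\,4^k\le A_k/4 .$$
By (ii) and Markov's inequality, the epoch collects $A_k$ alarms with probability at most $1/4+T^{-3}$. ∎

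### C.3 Summing over Epochs

There are at most $\iota$ epochs. Let $k^*$ be the first index with $B_{k^*}\ge B^*$, so that $B_{k^*}\le2B^*$. By Lemma 14, epoch $k^*+i$ is reached with probability at most $3^{-i}$. By Lemma 13,
$$\mathbb E[\mathrm{DR}(T)]\lesssim\iota B^*+\sum_{k<k^*}B_k+\sum_{i\ge0}(2/3)^iB_{k^*}\lesssim B^* .$$
This proves Theorem 5. ∎
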